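\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\G{\mathbb{G}}
\newcommand\calF{\mathcal{F}}
\newcommand\calH{\mathcal{H}}
\newcommand\calN{\mathcal{N}}
\newcommand\calO{\mathcal{O}}
\newcommand\veps{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}
\newcommand\oM{\overline{M}}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\newcommand\as{\qquad\text{a.s.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Exact Gaussian coupling for RCBAR processes]
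{Exact Gaussian coupling of weighted least squares estimators for random coefficient bifurcating autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{bifurcating autoregressive process; weighted least squares; strong approximation; exact coupling; law of the iterated logarithm; quadratic strong law}
\subjclass[2020]{Primary 60F15; Secondary 60F05, 60G42, 62M10}

\begin{abstract}
We determine the almost sure behavior of the weighted least squares estimator of a random coefficient bifurcating autoregressive process. Assuming two moments and a negative Lyapunov exponent, we couple the normalized error with a stationary Gaussian autoregressive sequence up to a remainder of order $N^{-1/2}$, where $N$ is the sample size. Neither this order nor the moment assumption can be improved. If the noise or the coefficients have an absolutely continuous component, the two sequences are equal from some generation on. The normalization may be a truncated or an estimated covariance, and we find the exact condition under which it may be the limiting one. Sharp rates of convergence, integral tests, the quadratic strong law and its fluctuations follow. The proofs combine a martingale approach with coupling arguments.
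\end{abstract}

\maketitle

\section{Introduction}

This paper deals with estimation in random coefficient bifurcating autoregressive (RCBAR) processes. They extend the bifurcating autoregressive model that Cowan and Staudte \cite{CS} proposed for cell lineages. Cell $k$ carries a characteristic $X_k$ and divides into cells $2k$ and $2k+1$, with
\begin{equation}\label{model}
\begin{cases}
X_{2k}&=a_kX_k+\veps_{2k},\\
X_{2k+1}&=b_kX_k+\veps_{2k+1}.
\end{cases}
\end{equation}
The pair $(a_k,b_k)$ models inheritance and the pair $(\veps_{2k},\veps_{2k+1})$ models the environment. One wants to estimate the vector $\theta$ of their four means from the first $n$ generations, that is, from $N=2^n-1$ divisions.

Building on the martingale method of Bercu et al.~\cite{BSG} and on the bifurcating Markov chains of Guyon \cite{Guyon}, Blandin \cite{Blandin} studied a weighted least squares (WLS) estimator $\wh\theta_n$. He proved that $\|\wh\theta_n-\theta\|^2=\calO(n/N)$ a.s., together with a quadratic strong law and a central limit theorem. His assumptions include $\E[a_1^2]<1$, $\E[b_1^2]<1$ and moments of order larger than four. Ordinary least squares were treated, under moments of order sixteen, by Bercu and Blandin \cite{BB} and by de Saporta et al.~\cite{SGM}. The latter authors allow missing data and obtain the rate $o(n^\delta/N)$ for all $\delta>1/2$. For conditionally centered functionals of geometrically ergodic bifurcating Markov chains, Bitseki Penda et al.~\cite{BDG} derived a law of the iterated logarithm and an almost sure central limit theorem from fourth moment bounds.

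Each of these limit theorems says that the error shares one particular property with a Gaussian sequence. We shall prove that, in the end, it \emph{is} a Gaussian sequence. Suppose only that second moments are finite, that the noise is non degenerate and that $\E[\log|a_1b_1|]<0$. Then the studentized error $\wh Z_n$ can be coupled with a stationary Gaussian autoregression $(U_n)$ of coefficient $1/\sqrt2$ in such a way that
$$\wh Z_n=U_n+\calO(N^{-1/2})\as$$
The remainder is optimal. If the noise or the coefficients have an absolutely continuous component, we even obtain $\wh Z_n=U_n$ for all large $n$, so that every tail event has the same probability for the two sequences. Among the consequences are the exact rate $(\log n)/N$ with its constant, the upper and lower classes, and a necessary and sufficient condition for Gaussian fluctuations in the quadratic strong law. The variance and covariance estimators of \cite{Blandin} obey the same coupling under four moments. We consider neither missing data nor the case $\E[\log|a_1b_1|]\geq0$.

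Classical invariance principles do not reach this precision, which amounts to a bounded or zero error on a sum of $N$ terms. For non Gaussian i.i.d.\ sums, the error $\calO(\log N)$ of Koml\'os, Major and Tusn\'ady \cite{KMT} is the best possible and requires exponential moments. With two moments, Major \cite{Major} obtained $o(\sqrt N)$. Couplings of Yurinskii type for martingales \cite{CMU} use third moments and have an error which is a power of $N$. We can do better because the estimator is only computed at the end of each generation.

Several of our tools are borrowed. Truncated variances on dyadic blocks go back to Friedman et al.~\cite{FKK} and Major \cite{Major}. The comparison between faces and cubes in Lemma \ref{bounded} is due to Laczkovich \cite{Lacz}, see also Sodin and Tsirelson \cite{ST}. Convergence in total variation under an absolutely continuous component originates with Prokhorov \cite{Prok}, and we use for it the decomposition of Mineka \cite{Mineka}. Lemma \ref{absorb} is a variant of the theorems of Kakutani \cite{Kakutani} and Kabanov et al.~\cite{KLS}, combined with the maximal coupling of Goldstein \cite{Goldstein}.

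Here is the plan. Sections 2 and 3 describe the model, the estimators and the hypotheses. Section 4 introduces the martingales we work with, and Section 5 contains the statements. The remaining sections give the proofs.

\section{Random coefficient bifurcating autoregressive processes}

Throughout the paper, $(X_k)$ is given by \eqref{model}. The sequences $(a_k,b_k)_{k\geq1}$ and $(\veps_{2k},\veps_{2k+1})_{k\geq1}$ are i.i.d.\ and integrable, with means $(a,b)$ and $(c,d)$. These two sequences and $X_1$ are mutually independent, and the law of $X_1$ is arbitrary. We set
$$\alpha_k=\begin{pmatrix}a_k-a\\ b_k-b\end{pmatrix},\qquad
e_k=\begin{pmatrix}\veps_{2k}-c\\ \veps_{2k+1}-d\end{pmatrix},\qquad
\omega_k=\begin{pmatrix}\alpha_k\\ e_k\end{pmatrix},$$
and $\omega=(\alpha,e)$ stands for a copy of $\omega_1$ independent of everything else. Generation $n$ is $\G_n=\{2^n,\dots,2^{n+1}-1\}$, and $\T_n=\G_0\cup\dots\cup\G_n$ has $2^{n+1}-1$ elements. Let $\calF_n=\sigma(X_1,\omega_k,k\in\T_{n-1})$. For $k\in\G_n$, the variable $X_k$ is $\calF_n$-measurable and $\omega_k$ is independent of $\calF_n$.

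Let $(\wt a_j,\wt e_j)_{j\geq1}$ be i.i.d., their law being the half-sum of the laws of $(a_1,\veps_2)$ and $(b_1,\veps_3)$. Along a uniformly chosen branch of the tree, the process is distributed as the chain $Y_j=\wt a_jY_{j-1}+\wt e_j$. The candidate for its limit in law is
\begin{equation}\label{defT}
T=\sum_{j\geq1}\wt a_1\cdots\wt a_{j-1}\wt e_j .
\end{equation}

Norms are Euclidean norms and operator norms. The letters $K<\infty$ and $\rho\in(0,1)$ denote deterministic constants which may change from line to line.

\section{Weighted least-squares estimation}

We keep the estimators of \cite{Blandin}. Put $c_k=1+X_k^2$, $\Phi_k=(X_k,1)^t$, $\chi_k=(X_{2k},X_{2k+1})^t$ and $\theta=(a,c,b,d)^t$. The WLS estimator $\wh\theta_n=(\wh a_n,\wh c_n,\wh b_n,\wh d_n)^t$ is
$$\wh\theta_n=\Sigma_{n-1}^{-1}\sum_{k\in\T_{n-1}}\frac{\chi_k\otimes\Phi_k}{c_k},
\qquad \Sigma_n=I_2\otimes\sum_{k\in\T_n}\frac{\Phi_k\Phi_k^t}{c_k}.$$
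The inverse of a singular matrix is read as $0$. Almost surely, this convention will matter for finitely many $n$ only. For $k\in\G_l$, the innovation and the residual are
$$W_k=X_k\alpha_k+e_k,\qquad
\wh W_k=\chi_k-\begin{pmatrix}\wh a_lX_k+\wh c_l\\ \wh b_lX_k+\wh d_l\end{pmatrix},$$
so that
\begin{equation}\label{resid}
\|\wh W_k-W_k\|\leq\sqrt{c_k}\,\|\wh\theta_l-\theta\|.
\end{equation}
We study the normalized and the studentized errors
$$Z_n=\sqrt{|\T_{n-1}|}\,(\wh\theta_n-\theta),\qquad
\wh Z_n=\frac{1}{\sqrt{|\T_{n-1}|}}\,\wh L_n^{-1/2}\,\Sigma_{n-1}(\wh\theta_n-\theta),$$
where
$$\wh L_n=\frac1{|\T_{n-2}|}\sum_{k\in\T_{n-2}}\wh D_k\wh D_k^t,\qquad \wh D_k=\frac{\wh W_k\otimes\Phi_k}{c_k}.$$
The last generation is left out of $\wh L_n$ in order to make it $\calF_{n-1}$-measurable. Our hypotheses are the following.

\begin{itemize}
\item[\textbf{(H.1)}] $\E[\log|a_1|]+\E[\log|b_1|]<0$, the value $-\infty$ being allowed.
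\item[\textbf{(H.2)}] $\E[\|\omega\|^2]<\infty$ and $\Cov(e)$ is positive definite.
\item[\textbf{(H.3)}] The law of $(a_1,b_1)$, or that of $(\veps_2,\veps_3)$, is not singular with respect to the Lebesgue measure on $\R^2$.
\end{itemize}

Hypothesis (H.1) is the usual contraction condition for the chain $(Y_j)$, see Brandt \cite{Brandt}. The assumptions of \cite{Blandin} imply (H.2), and also (H.1) by Jensen's inequality. We need (H.3) only to make the remainders vanish.

The second order parameters are
$$\eta=\begin{pmatrix}\Var(a_1)\\ \Var(\veps_2)\end{pmatrix},\qquad
\zeta=\begin{pmatrix}\Var(b_1)\\ \Var(\veps_3)\end{pmatrix},\qquad
\nu=\begin{pmatrix}\Cov(a_1,b_1)\\ \Cov(\veps_2,\veps_3)\end{pmatrix}.$$
With $q(w)=(w_1^2,w_2^2,w_1w_2)^t$ and $\psi_k=(X_k^2,1)^t$, we have $\E[q(W_k)|\calF_l]=(\eta^t\psi_k,\zeta^t\psi_k,\nu^t\psi_k)^t$ for $k\in\G_l$. The corresponding WLS estimators are
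$$\begin{pmatrix}\wh\eta_n\\ \wh\zeta_n\\ \wh\nu_n\end{pmatrix}
=(I_3\otimes Q_{n-1})^{-1}\sum_{k\in\T_{n-1}}\frac{q(\wh W_k)\otimes\psi_k}{c_k^2},
\qquad Q_n=\sum_{k\in\T_n}\frac{\psi_k\psi_k^t}{c_k^2}.$$

\section{A martingale approach}

When $\Sigma_{n-1}$ is invertible, we have $\wh\theta_n-\theta=\Sigma_{n-1}^{-1}M_n$, where
\begin{equation}\label{WLSmart}
M_n=\sum_{k\in\T_{n-1}}H(X_k)\omega_k,\qquad
H(x)\omega=\frac{x\alpha+e}{1+x^2}\otimes\begin{pmatrix}x\\1\end{pmatrix}.
\end{equation}
Thanks to the weights, the matrix function $H$ is bounded and Lipschitz.

A wider class will let us handle all the estimators at once. We say that
$$M_n=\sum_{k\in\T_{n-1}}H_k\xi_k$$
is an \emph{admissible martingale} in $\R^p$ if the two conditions below hold.
\begin{itemize}
\item $\xi_k=\xi(\omega_k)$ for a fixed Borel map, and the vector $\xi=\xi(\omega)$ is centered and square integrable.
\item For $k\in\G_n$ the matrix $H_k$ is $\calF_n$-measurable, and $\max_{k\in\G_n}\|H_k-H(X_k)\|=\calO(\rho^n)$ a.s.\ for some bounded Lipschitz matrix function $H$.
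\end{itemize}
We then write $\oM_n=2^{-n/2}M_n$ and
\begin{equation}\label{defL}
L=\E\bigl[H(T)\xi\xi^tH(T)^t\bigr],\qquad
L_n=\E\bigl[H(T)\xi\xi^tH(T)^t\ind{\|\xi\|^2\leq2^{n-1}}\bigr].
\end{equation}
The matrices $L_n$ increase to $L$. We call $(M_n)$ \emph{smooth} if there are $\delta>0$ and points $x_1,\dots,x_j$ in the support of $T$, not necessarily distinct, such that
\begin{equation}\label{smooth}
d_{TV}\Bigl(\sum_{i=1}^jh_i\xi_i,\ \sum_{i=1}^jh_i\xi_i+y\Bigr)\leq1-\delta
\end{equation}
for all deterministic $h_i$ and $y$ with $\|h_i-H(x_i)\|\leq\delta$ and $\|y\|\leq\delta$. Here $d_{TV}\in[0,1]$ is the total variation distance between the laws.

Finally, put $r=1/\sqrt2$. A \emph{standard sequence} in $\R^p$ is a sequence $(U_n)$ with
$$U_n=r(U_{n-1}+g_n),$$
where $U_0,g_1,g_2,\dots$ are independent with law $\calN(0,I_p)$. It is stationary and ergodic, with marginal law $\calN(0,I_p)$. When we assert that such a sequence exists, it is defined on an extension of the probability space, and it need not be adapted.

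\section{Main results}

We start with a law of large numbers at an exponential rate. Let
$$\Lambda=I_2\otimes\E\left[\frac1{1+T^2}\begin{pmatrix}T^2&T\\T&1\end{pmatrix}\right],\qquad
D=\E\left[\frac1{(1+T^2)^2}\begin{pmatrix}T^4&T^2\\T^2&1\end{pmatrix}\right].$$

\begin{Lem}\label{LLN}
Under \textup{(H.1)}, the series \eqref{defT} converges a.s.\ and, for every bounded Lipschitz function $f$,
\begin{equation}\label{LLNrate}
\frac1{|\G_n|}\sum_{k\in\G_n}f(X_k)=\E[f(T)]+\calO(\rho^n)\as
\end{equation}
The same holds with $\T_n$ in place of $\G_n$. Consider now the martingale \eqref{WLSmart}. If $\veps_2$ is not constant, then $\Lambda$ and $\E[H(T)^tH(T)]$ are positive definite. Under \textup{(H.2)}, so is $L$.
\end{Lem}

The next proposition is the core of the paper.

\begin{Prop}\label{core}
Assume \textup{(H.1)}, and let $(M_n)$ be admissible with $L$ positive definite. Let $A_n$ and $v_n$ be $\calF_{n-1}$-measurable $p\times p$ matrices and vectors of $\R^p$ such that $\sum\|v_n\|^2<\infty$ a.s.\ and
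\begin{equation}\label{condA}
\sum_n\|A_n-L_n^{-1/2}\|^2\bigl(1+\|\oM_{n-1}\|^2+\|\oM_n\|^2\bigr)<\infty\as
\end{equation}
Then there is a standard sequence $(U_n)$ such that
$$A_n\oM_n+v_n=U_n+\calO(2^{-n/2})\as$$
If $(M_n)$ is smooth, one can ensure that a.s.\ the remainder is zero for all large $n$. Moreover, for every deterministic square summable sequence $(u_n)$,
\begin{equation}\label{auto}
\sum_nu_n^2\bigl(1+\|\oM_{n-1}\|^2+\|\oM_n\|^2\bigr)<\infty\as
\end{equation}
\end{Prop}

In the statements about $\wh\theta_n$, the matrices $L$ and $L_n$ are those of the martingale \eqref{WLSmart}. Thus $\Lambda$ and $L$ are the matrices of \cite{Blandin}. Here is our main theorem.

\begin{Theo}\label{main}
Under \textup{(H.1)} and \textup{(H.2)}, there are standard sequences $(U_n)$ and $(U_n')$ in $\R^4$ such that
\begin{align}
\wh\theta_n-\theta&=\frac{\Lambda^{-1}L_n^{1/2}U_n}{\sqrt{|\T_{n-1}|}}+\calO\Bigl(\frac1{|\T_{n-1}|}\Bigr)\as\label{main1}\\
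\wh Z_n&=U'_n+\calO\Bigl(\frac1{\sqrt{|\T_{n-1}|}}\Bigr)\as\label{main2}
\end{align}
If \textup{(H.3)} also holds, they can be chosen so that, almost surely, for all large $n$,
$$Z_n=\Lambda^{-1}L_n^{1/2}U_n\qquad\text{and}\qquad\wh Z_n=U'_n.$$
\end{Theo}

Whether $L_n$ can be replaced by its limit depends on $\tau(t)=\E[\|\omega\|^2\ind{\|\omega\|>t}]$.

\begin{Theo}\label{dicho}
Assume \textup{(H.1)} and \textup{(H.2)}. If
\begin{equation}\label{integral}
\int_1^\infty\frac{\tau(t)^2}{t}\,dt<\infty,
\end{equation}
then Theorem \ref{main} holds with $L$ in place of $L_n$. Otherwise, for every standard sequence $(U_n)$,
$$\sum_n\|Z_n-\Lambda^{-1}L^{1/2}U_n\|^2=\infty\as$$
\end{Theo}

\begin{Rem}
The integral in \eqref{integral} equals $\E[\|\omega_1\|^2\|\omega_2\|^2\log^+\min(\|\omega_1\|,\|\omega_2\|)]$. It is therefore finite when $\E[\|\omega\|^2(\log^+\|\omega\|)^{1/2}]<\infty$, and in particular in the setting of \cite{Blandin}.
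\end{Rem}

Put $\Gamma=\Lambda^{-1}L\Lambda^{-1}$. The convergence in law of $Z_n$ to $\calN(0,\Gamma)$ is immediate from \eqref{main1}. The almost sure results of \cite{Blandin} take the following sharp form.

\begin{Theo}\label{conseq}
Assume \textup{(H.1)} and \textup{(H.2)}.
\begin{itemize}
\item[(i)] Almost surely, $Z_n/\sqrt{2\log n}$ is bounded and its set of limit points is the ellipsoid $\{z:z^t\Gamma^{-1}z\leq1\}$. In particular,
$$\limsup_{n\to\infty}\frac{|\T_{n-1}|}{2\log n}\|\wh\theta_n-\theta\|^2=\lambda_{\max}(\Gamma)\as$$
\item[(ii)] Let $(u_n)$ be any positive sequence. Then $\PP(\|\wh Z_n\|^2>u_n\text{ i.o.})$ is $0$ or $1$ according as $\sum(1+u_n)\exp(-u_n/2)$ converges or diverges, and $\PP(\|\wh Z_n\|^2<u_n\text{ i.o.})$ is $0$ or $1$ according as $\sum u_n^2$ converges or diverges.
\item[(iii)] For every continuous $f$ with polynomial growth, $n^{-1}\sum_{k\leq n}f(Z_k)$ converges a.s.\ to the integral of $f$ with respect to $\calN(0,\Gamma)$. In particular,
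$$\mathcal Q_n=\frac1n\sum_{k=1}^n|\T_{k-1}|(\wh\theta_k-\theta)^t\Lambda(\wh\theta_k-\theta)\longrightarrow\tr(\Lambda^{-1}L)\as$$
\item[(iv)] The sequence $\sqrt n\,(\mathcal Q_n-\tr(\Lambda^{-1}L))$ converges in law to $\calN(0,6\tr((\Lambda^{-1}L)^2))$ if and only if $\tau(t)=o((\log t)^{-1/2})$ as $t\to\infty$.
\end{itemize}
\end{Theo}

We turn to the variances and covariances. Let $\vartheta\in\R^{10}$ be obtained by stacking $\theta,\eta,\zeta,\nu$, and define $\wh\vartheta_n$ likewise. Let $\Lambda^*=\operatorname{diag}(\Lambda,D,D,D)$ and, with $W=T\alpha+e$, let $L^*$ be the covariance matrix of
$$\left(\frac{W\otimes(T,1)^t}{1+T^2},\ \frac{(q(W)-\E[q(W)|T])\otimes(T^2,1)^t}{(1+T^2)^2}\right).$$

\begin{Theo}\label{variance}
Assume \textup{(H.1)}, \textup{(H.2)} and $\E[\|\omega\|^4]<\infty$. If $\Lambda^*$ and $L^*$ are invertible, there are deterministic matrices $L_n^*$ increasing to $L^*$ and a standard sequence $(U_n)$ such that
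$$\wh\vartheta_n-\vartheta=\frac{(\Lambda^*)^{-1}(L_n^*)^{1/2}U_n}{\sqrt{|\T_{n-1}|}}+\calO\Bigl(\frac1{|\T_{n-1}|}\Bigr)\as$$
Under \textup{(H.3)}, invertibility is automatic and one can ensure that a.s.\ the remainder is zero for all large $n$. One may take $L_n^*=L^*$ if $\int_1^\infty\E[\|\omega\|^4\ind{\|\omega\|>t}]^2\,dt/t<\infty$. All this remains true if only some of the blocks $\theta,\eta,\zeta,\nu$ are kept in $\vartheta$, $\Lambda^*$ and $L^*$.
\end{Theo}

Finally, the remainder and the moment assumption of Theorem \ref{main} are optimal.

\begin{Prop}\label{sharp}
\textup{(i)} Let $X_1=1$, $a_k=b_k=0$, and let the $\veps_k$ be independent and uniform on $\{-1,1\}$. Then \textup{(H.1)} and \textup{(H.2)} hold, but no standard sequence satisfies \eqref{main1} with a remainder $o(1/|\T_{n-1}|)$, even in probability.

\textup{(ii)} If \textup{(H.1)} holds, $\veps_2$ is not constant and $\E[\|\omega\|^2]=\infty$, then $(Z_n)$ is not tight.
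\end{Prop}

\section{Proof of Lemma \ref{LLN}}

As $s$ decreases to $0$, $(\E[|\wt a_1|^s]-1)/s$ decreases to $\E[\log|\wt a_1|]<0$. Fix $s\in(0,1]$ with $\lambda=\E[|\wt a_1|^s]<1$. By subadditivity of $x\mapsto x^s$, the series \eqref{defT} converges absolutely a.s.\ and $\E[|T|^s]<\infty$. For the same reason, $\sup_j\E_x[|Y_j|^s]<\infty$, where $\E_x$ refers to $Y_0=x$. Reversing the order of the first $j$ pairs $(\wt a_i,\wt e_i)$ shows that $Y_j$ has the law of $T+\wt a_1\cdots\wt a_j(x-T')$, where $T'$ is a copy of $T$ independent of $\wt a_1,\dots,\wt a_j$. A bounded Lipschitz function is H\"older continuous of order $s$. Hence $g=f-\E[f(T)]$ satisfies
$$|\E_x[g(Y_j)]|\leq K\lambda^j(1+|x|^s).$$
Condition on $X_1=x$ and let $l=\lfloor n/2\rfloor$. Given $\calF_l$, the average of $g(X_k)$ over $\G_n$ is an average of $2^l$ independent bounded variables, one for each $i\in\G_l$, with means $\E_{X_i}[g(Y_{n-l})]$. Therefore
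$$\E\Bigl[\Bigl|2^{-n}\sum_{k\in\G_n}g(X_k)\Bigr|\ \Big|\ X_1=x\Bigr]\leq K2^{-l/2}+K\lambda^{n-l}(1+\E_x[|Y_l|^s]).$$
The right-hand side divided by $\rho^n$ is summable for $\rho>\max(2^{-1/4},\lambda^{1/2})$. This proves \eqref{LLNrate}, and the statement for $\T_n$ follows by summation.

The support of $T$ is stable under $x\mapsto ux+v$ for $u$ in the support of $a_1$ and $v$ in that of $\veps_2$. So $T$ is not constant if $\veps_2$ is not, and then no nonzero affine function of $T$ vanishes a.s. This shows that $\Lambda$ is positive definite. It also applies to $\E[H(T)^tH(T)]$, because $\|H(x)\omega\|^2=\|x\alpha+e\|^2/(1+x^2)$. Lastly, under (H.2),
$$L\geq\Cov(e)\otimes\E\left[\frac1{(1+T^2)^2}\begin{pmatrix}T^2&T\\T&1\end{pmatrix}\right],$$
which is positive definite. \qed

\section{Proof of Proposition \ref{core}}

We first couple the contribution of one generation with a Gaussian vector. We then show that the errors inherited from earlier generations can be absorbed into the Gaussian sequence.

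For $R\geq0$, let $\pi_R(S,G)$ be the infimum of $\PP(\|S-G\|>R)$ over all couplings of the laws of $S$ and $G$. Thus $\pi_0=d_{TV}$. Strassen's theorem \cite{Strassen} states that
\begin{equation}\label{strassen}
\pi_R(S,G)=\sup_{B\text{ closed}}\bigl(\PP(S\in B)-\PP(G\in B^R)\bigr),
\end{equation}
where $B^R$ is the closed $R$-neighborhood of $B$. In particular, $\pi_R(S,G')\leq\pi_R(S,G)+d_{TV}(G,G')$. We also recall that, for $\|B-I_p\|\leq1/2$, the relative entropy of $\calN(h,BB^t)$ with respect to $\calN(0,I_p)$ is at most
\begin{equation}\label{KL}
K\bigl(\|h\|^2+\|B-I_p\|^2\bigr).
\end{equation}
By Pinsker's inequality, it follows that for $V\geq\lambda I_p$,
\begin{equation}\label{gauss}
d_{TV}\bigl(\calN(h,V'),\calN(0,V)\bigr)\leq K\bigl(\lambda^{-1/2}\|h\|+\lambda^{-1}\|V-V'\|\bigr).
\end{equation}

\begin{Lem}\label{bounded}
Let $S$ be a sum of $N$ independent centered vectors of $\R^p$ of norm at most $\kappa$, with $V=\Cov(S)\geq(N/\kappa)I_p$. There are $R$ and $K$, depending only on $\kappa$ and $p$, such that
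$$\pi_R(S,\calN(0,V))\leq KN^{-1/(p+2)}.$$
\end{Lem}

\begin{proof}
Let $G$ have law $\calN(0,V)$ and density $\varphi$, and put $\epsilon=N^{-(p+1)/2}$. We have $\|\nabla\varphi\|_\infty\leq K\epsilon$. By Taylor's formula, there is $\delta>0$ such that the characteristic function $\phi_S$ of $S$ satisfies
$$|\log\phi_S(t)+t^tVt/2|\leq KN\|t\|^3\leq t^tVt/4\qquad\text{for }\|t\|\leq\delta.$$
Let $Y$ be independent of $S$, with density $w$ proportional to $\prod_i(\sin(sx_i)/x_i)^4$. We take $s>0$ so small that $\phi_Y(t)=0$ for $\|t\|>\delta$ and that $w$ is bounded away from zero on the unit ball. Note that $\E[\|Y\|^2]<\infty$. For all $t$,
$$|\phi_S(t)\phi_Y(t)-\exp(-t^tVt/2)|\leq K(N\|t\|^3+\|t\|)\exp(-N\|t\|^2/(4\kappa)).$$
By Fourier inversion, the density $f(x)=\E[w(x-S)]$ of $S+Y$ satisfies $\|f-\varphi\|_\infty\leq K\epsilon$. Consequently, for all $x$,
\begin{equation}\label{ball}
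\PP(\|S-x\|\leq1)\leq Kf(x)\leq K(\varphi(x)+\epsilon).
\end{equation}

Partition $\R^p$ into a grid of cubes of side $\ell\geq1$, and let $A$ be a union of $m$ of them. Let $\partial A$ be the set of closed faces $F$ separating a cube of $A$ from a cube $C_F$ outside $A$. For such a face, let $x_F$ minimize $\varphi$ on the closure of $C_F$. The segment $[S,S+y]$ meets $F$ exactly when $S\in F-[0,1]y$. This set is covered by $K\ell^{p-1}(1+\|y\|)$ unit balls whose centers are within $K(\ell+\|y\|)$ of $x_F$. Hence \eqref{ball} and the bound on $\nabla\varphi$ give
\begin{align*}
\PP([S,S+Y]\text{ meets }F)&\leq K\ell^{p-1}\E\bigl[(1+\|Y\|)\bigl(\varphi(x_F)+(\ell+\|Y\|)\epsilon\bigr)\bigr]\\
&\leq K_1\ell^{-1}\PP(G\in C_F)+K_1\ell^p\epsilon,
\end{align*}
where $K_1$ does not depend on $\ell$. We now fix $\ell=\max(1,2pK_1)$. If $S\in A$ and $S+Y\notin A$, the segment meets a face of $\partial A$. There are at most $2pm$ such faces, and a given cube equals $C_F$ for at most $2p$ of them. Writing $A^+$ for the union of $A$ and of the cubes $C_F$, we obtain
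$$\PP(S\in A)\leq\PP(S+Y\in A)+\PP(G\in A^+\setminus A)+Km\epsilon\leq\PP(G\in A^+)+Km\epsilon.$$
Given a closed set $B$ and $u\geq1$, apply this to the union $A$ of the cubes meeting $B\cap\{\|x\|\leq u\sqrt N\}$. Then $m\leq Ku^pN^{p/2}$ and $A^+\subset B^R$ with $R=2\ell\sqrt p$. With Chebyshev's inequality,
$$\PP(S\in B)\leq\PP(G\in B^R)+Ku^pN^{-1/2}+Ku^{-2}.$$
We conclude by choosing $u=N^{1/(2p+4)}$ and using \eqref{strassen}.
\end{proof}

Next we remove the boundedness. Let
$$\beta(N)=N^{-1/(p+2)}+\E\bigl[\min(N^{-1/2}\|\xi\|^3,N^{1/2}\|\xi\|)\bigr].$$
Since $\sum_{n\geq0}\min(2^{-n/2}x^3,2^{n/2}x)\leq Kx^2$ for $x\geq0$, two moments are enough to ensure that
\begin{equation}\label{betasum}
\sum_n\beta(2^n)<\infty.
\end{equation}

\begin{Lem}\label{onegen}
Let $J$ be a set of at most $N$ indices and let $h_k$, $k\in J$, be deterministic matrices with
\begin{equation}\label{ellip}
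\|h_k\|\leq\kappa,\qquad\sum_{k\in J}h_k\Cov(\xi)h_k^t\geq\frac N\kappa I_p.
\end{equation}
Put $S=\sum_Jh_k\xi_k$ and $V=\sum_Jh_k\E[\xi\xi^t\ind{\|\xi\|^2\leq N}]h_k^t$.
\begin{itemize}
\item[(i)] We have $\pi_R(S,\calN(0,V))\leq K\beta(N)$.
\item[(ii)] Suppose that $J$ is the disjoint union of $J_1$ and $J_2$, both satisfying \eqref{ellip}. Suppose also that $J_2$ contains at least $N/\kappa$ disjoint blocks such that the sum $B$ of the $h_k\xi_k$ over each block satisfies $d_{TV}(B,B+y)\leq1-\delta$ for $\|y\|\leq\delta$. Then $d_{TV}(S,\calN(0,V))\leq K\beta(N)$.
\end{itemize}
The constants $R$ and $K$ depend only on $\kappa$, $p$, the law of $\xi$ and, in \textup{(ii)}, on $\delta$.
\end{Lem}

\begin{proof}
We may assume that $N$ is large.

(i) For $s>0$, let $\iota_k=\ind{\|\xi_k\|\leq s}$, and let $\mu_0$ and $V_0$ be the mean and the covariance of $\xi$ given $\|\xi\|\leq s$. As $s\to\infty$, $\E[\iota_1]V_0$ tends to $\Cov(\xi)$. We can thus fix $s$ such that $V'=\sum\iota_kh_kV_0h_k^t$ satisfies $\E[V']\geq(N/2\kappa)I_p$. Write $S=S'+S''$, where
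$$S'=\sum\iota_kh_k(\xi_k-\mu_0),\qquad S''=\sum h_k\xi_k'',\qquad\xi''_k=\iota_k\mu_0+(1-\iota_k)\xi_k.$$
Given all the pairs $(\iota_k,\xi_k'')$, the vector $S'$ is a sum of independent bounded centered vectors, with covariance $V'$. By independence of the $\iota_k$, we have $\E[\|V'-\E[V']\|]\leq K\sqrt N$. So $V'\geq(N/4\kappa)I_p$ outside an event of probability at most $KN^{-1/2}$. Let $G'$ have law $\calN(0,\E[V'])$ and be independent of $(\xi_k)$. We apply Lemma \ref{bounded} and \eqref{gauss} conditionally, and then integrate in \eqref{strassen}. This gives
$$\pi_R(S,G'+S'')\leq KN^{-1/(p+2)}.$$

It remains to compare $G'+S''$ with $\calN(0,V)$ in total variation. Replacing each $\xi_k''$ by $\bar\xi_k=\xi''_k\ind{\|\xi_k\|^2\leq N}$ costs at most $N\PP(\|\xi\|^2>N)\leq\beta(N)$. For any Borel set $B$, the third derivatives of $x\mapsto\PP(x+G'\in B)$ are bounded by $KN^{-3/2}$. Following Lindeberg, we replace the $\bar\xi_k$ one at a time by independent Gaussian vectors with the same mean and covariance. By Taylor's formula, the total cost is at most
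$$KN^{-1/2}(1+\E[\|\bar\xi_1\|^3])\leq K\beta(N).$$
For $N\geq s^2$, the mean $\mu=\E[\bar\xi_1]=-\E[\xi\ind{\|\xi\|^2>N}]$ has norm at most $N^{-1/2}\beta(N)$, and
$$\E[\iota_1]V_0+\Cov(\bar\xi_1)=\E[\xi\xi^t\ind{\|\xi\|^2\leq N}]-\mu\mu^t.$$
We have therefore reached the law $\calN(\sum h_k\mu,\,V-\sum h_k\mu\mu^th_k^t)$. By \eqref{gauss}, it is within $K\beta(N)$ of $\calN(0,V)$.

(ii) Let $S_1,S_2$ be the sums over $J_1,J_2$, and let $m\geq N/\kappa$ be the number of blocks. Fix $y$ with $\|y\|\leq\delta$. For a block sum $B$, the laws of $B$ and $B-y$ both dominate some measure $\sigma$ of mass $\delta$. Hence the law of $B$ dominates the half-sum of $\sigma$ and of its translate by $y$. We can thus realize $S_2$ as $\wt S+\mathsf Ny$, together with a binomial $(m,\delta)$ variable $\mathsf M$, in such a way that $\mathsf N$ is binomial $(\mathsf M,1/2)$ given $(\wt S,\mathsf M)$. The distance between this last law and its translate by $1$ is its largest atom, which is at most $(\mathsf M+1)^{-1/2}$. So
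$$d_{TV}(S_2,S_2+y)\leq\E[(\mathsf M+1)^{-1}]^{1/2}\leq(m\delta)^{-1/2}.$$
By the triangle inequality, $d_{TV}(S_2,S_2+y)\leq KN^{-1/2}$ for all $\|y\|\leq R$.

Let $(S_1,G_1)$ and $(S_2,G_2)$ be independent couplings provided by (i). Conditioning on the first pair, we get
$$d_{TV}(S_1+S_2,G_1+S_2)\leq K\beta(N)+KN^{-1/2}.$$
Conditioning on the second pair and using \eqref{gauss}, we get the same bound for $d_{TV}(G_1+S_2,G_1+G_2)$. Since $G_1+G_2$ has law $\calN(0,V)$, the proof is complete.
\end{proof}

\begin{Lem}\label{absorb}
Let $(Y_n)$ and $(g_n)$ be adapted to a filtration $(\calH_n)$, each $g_n$ having law $\calN(0,I_p)$ and being independent of $\calH_{n-1}$. Suppose that
$$Y_n=r(Y_{n-1}+B_ng_n+h_n),$$
where $B_n,h_n$ are $\calH_{n-1}$-measurable and $\sum(\|B_n-I_p\|^2+\|h_n\|^2)<\infty$ a.s. Then there is a standard sequence $(U_n)$ such that a.s.\ $Y_n=U_n$ for all large $n$.
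\end{Lem}

\begin{proof}
Fix $\epsilon\in(0,1/4)$ and an integer $m$. For $n>m$, put $g_n'=B_ng_n+h_n$ if
$$\sum_{j=m+1}^n\bigl(\|B_j-I_p\|^2+\|h_j\|^2\bigr)\leq\epsilon,$$
and $g_n'=g_n$ otherwise. We choose $m$ so large that, with probability at least $1-\epsilon$, the first case occurs for all $n>m$. Given $\calH_{n-1}$, the vector $g_n'$ is Gaussian and \eqref{KL} applies. By the chain rule and the convexity of relative entropy, the entropy of the law of $(Y_m,g'_{m+1},\dots,g'_n)$ with respect to that of $(Y_m,g_{m+1},\dots,g_n)$ is at most $K\epsilon$. Their total variation distance is then at most $K\sqrt\epsilon$. This holds for every $n$, hence also for the infinite sequences.

It follows that $(Y_n)_{n\geq m}$ is within $\epsilon+K\sqrt\epsilon$ in total variation of the Markov chain defined by $Y'_m=Y_m$ and $Y_n'=r(Y'_{n-1}+g_n)$. Given $Y_m$, the law of $Y_n'$ is $\calN(r^{n-m}Y_m,(1-2^{m-n})I_p)$, which tends to $\calN(0,I_p)$ in total variation. By the Markov property, and since $\epsilon$ is arbitrary,
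$$\lim_{n\to\infty}d_{TV}\bigl((Y_j)_{j\geq n},(U_j)_{j\geq n}\bigr)=0,$$
where $(U_j)$ is any standard sequence. Goldstein's theorem \cite{Goldstein}, see also \cite[Chapter 4]{Thorisson}, states that two random sequences in a Polish space with this property can be coupled so as to coincide a.s.\ from some index on. We realize $(U_n)$ on an extension of our space by drawing it from its conditional law given $(Y_n)$ in that coupling.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{core}.}
Let $N=2^{n-1}$, and split $\G_{n-1}$ into the set $J_1$ of descendants of $2$ and the set $J_2$ of descendants of $3$. Let $\Omega_n\in\calF_{n-1}$ be the event that the matrices $H_k$ satisfy \eqref{ellip} on $J_1$ and on $J_2$. In the smooth case we also require $J_2$ to contain $N/\kappa$ disjoint blocks $\{k_1,\dots,k_j\}$ of $j$ elements with $\|H_{k_i}-H(x_i)\|\leq\delta$.

Lemma \ref{LLN} applies to the subtrees rooted at $2$ and $3$. It shows that the sums in \eqref{ellip}, divided by $N$, tend to $L/2$. Applied to Lipschitz bump functions, it shows that any neighborhood of $x_i$ eventually contains a fixed positive proportion of the $X_k$, $k\in J_2$, so that the blocks can be picked one after the other. Hence, for a large enough deterministic $\kappa$, a.s.\ $\Omega_n$ occurs for all large $n$. Moreover, the entries of $\E[\xi\xi^t\ind{\|\xi\|^2\leq N}]$ are bounded, so \eqref{LLNrate} for the products of two entries of $H$ gives
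$$V_n=\frac1N\sum_{k\in\G_{n-1}}H_k\E[\xi\xi^t\ind{\|\xi\|^2\leq N}]H_k^t=L_n+\calO(\rho^n)\as$$
Take $n$ so large that $L_n\geq L/2$. By Lemma \ref{onegen} and \eqref{gauss}, on $\Omega_n$, the value of $\pi_R$ between the conditional law of $M_n-M_{n-1}$ given $\calF_{n-1}$ and $\calN(0,NL_n)$ is at most
\begin{equation}\label{cost}
K\beta(2^{n-1})+K\|V_n-L_n\|.
\end{equation}
In the smooth case this holds with $R=0$. By \eqref{betasum}, these bounds are a.s.\ summable.

The couplings can be chosen to depend measurably on the past. For $R=0$ we take the usual maximal coupling. Otherwise we take an optimal plan for the continuous cost $\min(1,(\|x-y\|-R)^+)$, which can be selected measurably \cite[Corollary 5.22]{Villani}, and we replace $R$ by $R+1$. Let $\calH_n$ be generated by $\calF_n$ and by the first $n$ terms of an independent sequence of independent uniform variables. We use the $n$-th of them to draw the Gaussian vector $\sqrt NL_n^{1/2}g_n$ from its conditional law given $M_n-M_{n-1}$ in the chosen coupling. Outside $\Omega_n$, or for small $n$, we draw $g_n$ independently. Then $g_n$ is $\calH_n$-measurable, has law $\calN(0,I_p)$ and is independent of $\calH_{n-1}$. Define $\epsilon_n$ by
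\begin{equation}\label{rec}
\oM_n=r(\oM_{n-1}+L_n^{1/2}g_n)+\epsilon_n.
\end{equation}
By \eqref{cost} and the conditional Borel--Cantelli lemma, $\epsilon_n=\calO(2^{-n/2})$ a.s. In the smooth case, $\epsilon_n=0$ for all large $n$.

Iterating \eqref{rec} gives $\|\oM_n\|\leq K\sum_{j\leq n}r^{n-j}\|g_j\|+\calO(1)$ a.s. The sum on the right is bounded in $L^2$, which proves \eqref{auto}.

Now put $Y_n=A_n(\oM_n-\epsilon_n)+v_n$. By \eqref{rec}, $Y_n=r(Y_{n-1}+B_ng_n+h_n)$ with
$$B_n=A_nL_n^{1/2},\qquad h_n=(A_n-A_{n-1})\oM_{n-1}+A_{n-1}\epsilon_{n-1}+\sqrt2\,v_n-v_{n-1}.$$
Both are $\calH_{n-1}$-measurable. By \eqref{condA}, $(A_n)$ is bounded and $\sum\|B_n-I_p\|^2<\infty$ a.s. For large $n$,
$$\|A_n-A_{n-1}\|\leq\|A_n-L_n^{-1/2}\|+\|A_{n-1}-L_{n-1}^{-1/2}\|+K\tr(L_n-L_{n-1}),$$
and the last term is deterministic and summable. So \eqref{condA} and \eqref{auto} yield $\sum\|h_n\|^2<\infty$ a.s. Lemma \ref{absorb} provides a standard sequence with $A_n\oM_n+v_n=U_n+A_n\epsilon_n$ for all large $n$, as required. \qed

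\section{Proof of Theorem \ref{main}}

We need a criterion for smoothness. Under (H.2) and (H.3), the support of $a_1$ or that of $\veps_2$ is infinite, and the support of $T$ contains a nonzero point. The stability property noted in Section 6 then shows that the support of $T$ is infinite.

\begin{Lem}\label{crit}
Assume \textup{(H.3)}, and let $(M_n)$ be admissible with $\xi$ a polynomial map. Suppose that, for some nonzero points $x_1,\dots,x_j$ of the support of $T$,
$$\sum_{i=1}^jH(x_i)\xi(\omega_i)=F(x_1\alpha_1+e_1,\dots,x_j\alpha_j+e_j),$$
where $F:\R^{2j}\to\R^p$ is a polynomial map whose differential is onto almost everywhere. Then $(M_n)$ is smooth.
\end{Lem}

\begin{proof}
One of the two independent vectors $(\alpha_i)_{i\leq j}$ and $(e_i)_{i\leq j}$ has a law which dominates a measure $f(u)du$ of mass $\lambda>0$. Call it $u$, and call the other one $v$. For $z=(h_1,\dots,h_j,y)$, consider $F_{z,v}(u)=\sum h_i\xi(\omega_i)+y$, and let $\mu_{z,v}$ be the image of $f(u)du$ under this map. Put $z_0=(H(x_1),\dots,H(x_j),0)$ and fix $v$. Since the $x_i$ are nonzero, $F_{z_0,v}$ is a submersion on an open set of full measure. Also, $F_{z,v}\to F_{z_0,v}$ in $C^1$ on compact sets as $z\to z_0$.

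It is classical that $\mu_{z,v}\to\mu_{z_0,v}$ in total variation in this situation, see \cite{DLS}. Indeed, by $L^1$ approximation and a partition of unity, we may suppose that $f$ is continuous and supported inside a small ball on which $F_{z_0,v}$, completed by $2j-p$ coordinates, has a differential close to a fixed invertible matrix. For $z$ near $z_0$, the completed maps are diffeomorphisms of this ball onto their images. The change of variables formula and Scheff\'e's lemma give the convergence for the completed maps, and we then project on $\R^p$.

By dominated convergence, the convergence persists after integration in $v$. So for any two parameters $z$ near $z_0$, the two laws of $\sum h_i\xi_i+y$ dominate a common measure of mass $\lambda/2$. This is \eqref{smooth}.
\end{proof}

Under (H.3), the martingale \eqref{WLSmart} is smooth. To see this, take two distinct nonzero points $x_1,x_2$ in the support of $T$. Then $F(w_1,w_2)=\sum_i(1+x_i^2)^{-1}w_i\otimes(x_i,1)^t$ is a linear bijection. It only remains to check \eqref{condA} for our two normalizations, with $v_n=0$.

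\medskip
\noindent\textbf{Proof of Theorem \ref{main}, first part.}
By Lemma \ref{LLN}, $\Sigma_{n-1}/|\T_{n-1}|=\Lambda+\calO(\rho^n)$ a.s. Hence, for large $n$, we have $L_n^{-1/2}\Lambda Z_n=A_n\oM_n$ with
\begin{equation}\label{An}
A_n=2^{n/2}|\T_{n-1}|^{1/2}L_n^{-1/2}\Lambda\Sigma_{n-1}^{-1}=L_n^{-1/2}+\calO(\rho^n)\as
\end{equation}
Condition \eqref{condA} follows from \eqref{auto}. Proposition \ref{core} gives \eqref{main1} and its exact form. In particular, $\wh\theta_n-\theta=\calO(\rho^n)$ a.s. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}, second part.}
For large $n$, $\wh Z_n=A_n\oM_n$ with $A_n=(2^n/|\T_{n-1}|)^{1/2}\wh L_n^{-1/2}$. The inverse square root is Lipschitz near $L$. In view of \eqref{auto}, it is enough to prove that
\begin{equation}\label{goal}
\sum_n\|\wh L_n-L_n\|^2\bigl(1+\|\oM_{n-1}\|^2+\|\oM_n\|^2\bigr)<\infty\as
\end{equation}
For $k\in\G_l$, let $D_k=H(X_k)\omega_k$ and $\bar D_k=D_k\ind{\|\omega_k\|^2\leq2^l}$, and set
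$$E_l=2^{-l}\sum_{k\in\G_l}\bigl(\bar D_k\bar D_k^t-\E[\bar D_k\bar D_k^t|\calF_l]\bigr).$$
Since $\sum2^l\PP(\|\omega\|^2>2^l)<\infty$, a.s.\ $D_k=\bar D_k$ for all large $k$. By \eqref{resid}, $\|\wh D_k-D_k\|\leq\|\wh\theta_l-\theta\|=\calO(\rho^l)$. In addition, $\sum_{\G_l}\|D_k\|\leq K\sum_{\G_l}\|\omega_k\|=\calO(2^l)$ a.s. Together with \eqref{LLNrate}, this yields
$$2^{-l}\sum_{k\in\G_l}\wh D_k\wh D_k^t=L_{l+1}+E_l+\calO(\rho^l)\as$$
Consequently,
\begin{equation}\label{three}
\|\wh L_n-L_n\|\leq K\sum_{l\leq n-2}2^{l-n}\|E_l\|+K\sum_{i=1}^{n-1}2^{-i}\tr(L_n-L_{n-i})+\calO(\rho^n)\as
\end{equation}
As $\sum_{n>i}\tr(L_n-L_{n-i})\leq i\tr(L)$, the last two terms are covered by \eqref{auto}.

For the first one, let $\gamma_l=2^{-l}(1+\E[\|\omega\|^4\ind{\|\omega\|^2\leq2^l}])$, which is summable by (H.2). Let $s_i=2^{-i/2}\sum_{\G_i}D_k$. We have $\E[\|E_l\|^2|\calF_l]\leq K\gamma_l$ and $\E[\|s_i\|^2|\calF_i]\leq K$. For $i\neq l$, successive conditioning gives
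\begin{equation}\label{mixed}
\E[\|E_l\|^2\|s_i\|^2]\leq K\gamma_l.
\end{equation}
For $i=l$, we argue given $\calF_l$. An entry of $E_l$ and an entry of $s_l$ can be written $\sum y_k$ and $\sum z_k$, where the pairs $(y_k,z_k)$ are independent and centered, with
$$|y_k|\leq K2^{-l}\bigl(1+\|\omega_k\|^2\ind{\|\omega_k\|^2\leq2^l}\bigr),\qquad|z_k|\leq K2^{-l/2}\|\omega_k\|.$$
Expanding the product, we find
$$\E\Bigl[\Bigl(\sum y_k\Bigr)^2\Bigl(\sum z_k\Bigr)^2\Bigr]\leq\sum\E[y_k^2z_k^2]+3\sum\E[y_k^2]\sum\E[z_k^2].$$
The first term is at most $K4^{-l}\E[\|\omega\|^2+\|\omega\|^6\ind{\|\omega\|^2\leq2^l}]\leq K\gamma_l$, and the second is at most $K\gamma_l$. So \eqref{mixed} holds for all $i$.

Since $\oM_j=\sum_{i<j}r^{j-i}s_i$, we deduce that $\E[\|E_l\|^2(1+\|\oM_j\|^2)]\leq K\gamma_l$ for all $j$ and $l$. By the Cauchy--Schwarz inequality, the contribution of the first term of \eqref{three} to \eqref{goal} has expectation at most $K\sum_n\sum_{l\leq n}2^{l-n}\gamma_l<\infty$. This proves \eqref{goal}. \qed

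\section{Proof of Theorem \ref{dicho}}

Let $\tau_n=\tau(2^{(n-1)/2})$. As $\tau$ is nonincreasing, \eqref{integral} is equivalent to $\sum\tau_n^2<\infty$. Since $\E[H(T)^tH(T)]$ is positive definite,
\begin{equation}\label{trace}
K^{-1}\tau_n\leq\tr(L-L_n)\leq K\tau_n.
\end{equation}
If \eqref{integral} holds, replace $L_n$ by $L$ in the definition \eqref{An} of $A_n$. Then $\|A_n-L_n^{-1/2}\|=\calO(\tau_n+\rho^n)$, and Proposition \ref{core} applies thanks to \eqref{auto}.

For the converse, let $(U_k)$ be a standard sequence, extended by stationarity to negative indices, and let $O_k=U_kU_k^t-I_4$. We have
\begin{equation}\label{AR2}
O_k=\tfrac12O_{k-1}+\Delta_k,
\end{equation}
where $(\Delta_k)$ is a stationary ergodic sequence of square integrable martingale differences. Write $O_k=\sum_{j\geq0}2^{-j}\Delta_{k-j}$ and apply Doob's inequality for each $j$. For deterministic matrices $P_k$, this gives
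\begin{equation}\label{doob}
\E\Bigl[\sup_{n\geq m}\Bigl(\sum_{k=m}^n\tr(P_kO_k)\Bigr)^2\Bigr]\leq K\sum_{k\geq m}\|P_k\|^2.
\end{equation}
Hence $\sum\tr(P_kO_k)$ converges a.s.\ whenever $\sum\|P_k\|^2<\infty$.

Suppose that $\sigma_n=\sum_{k\leq n}\tau_k^2$ tends to infinity, and let $(P_k)$ be a bounded sequence of positive semidefinite matrices. Since $\sum\tau_k^2/\sigma_k^2<\infty$, Kronecker's lemma shows that
$$\sum_{k\leq n}\tau_k\tr(P_kO_k)=o(\sigma_n)\qquad\text{and}\qquad\sum_{k\leq n}\tau_k^2\|U_k\|^2=o(\sigma_n^2)\as$$
By the Cauchy--Schwarz inequality, a.s.\ on the event $\{\sum\|\Lambda Z_k-P_k^{1/2}U_k\|^2<\infty\}$, we then have
\begin{equation}\label{test}
\sum_{k\leq n}\tau_k\bigl(\|\Lambda Z_k\|^2-\tr(P_k)\bigr)=o(\sigma_n).
\end{equation}
This relation does not involve $(U_k)$. By Theorem \ref{main}, it holds a.s.\ for $P_k=L_k$. If the series in Theorem \ref{dicho} converged with positive probability, \eqref{test} would also hold with positive probability for $P_k=L$. By subtraction, $\sum_{k\leq n}\tau_k\tr(L-L_k)=o(\sigma_n)$, which contradicts \eqref{trace}. \qed

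\section{Proof of Theorem \ref{conseq}}

Let $(B_n)$ be Borel sets and $p_n=\PP(U_n\in B_n)$. Gebelein's inequality \cite{Gebelein}, which holds in any dimension by expansion in Hermite polynomials, bounds the correlation between a function of $U_i$ and a function of $U_j$ by $r^{|i-j|}$. So the variance of $\sum_{k\leq n}\ind{U_k\in B_k}$ is at most
$$\sum_{i,j\leq n}r^{|i-j|}\sqrt{p_ip_j}\leq K\sum_{k\leq n}p_k.$$
By Chebyshev's inequality and the Borel--Cantelli lemma, $\PP(U_n\in B_n\text{ i.o.})$ is $0$ or $1$ according as $\sum p_n$ converges or diverges.

(i) The series converges for $B_n=\{\|u\|>(1+\epsilon)\sqrt{2\log n}\}$ with $\epsilon>0$. It diverges when $B_n$ is the unit ball centered at $z\sqrt{2\log n}$ with $\|z\|<1$. Thus $U_n/\sqrt{2\log n}$ is a.s.\ bounded and its limit points form the closed unit ball. We conclude with \eqref{main1} and $L_n\to L$.

(ii) By \eqref{main2}, a.s.\ $\|\wh Z_n-U'_n\|\leq n^{-2}$ for large $n$. As $\|U'_n\|$ has a bounded density, a.s.\ $|\,\|U_n'\|-\sqrt{u_n}\,|>n^{-2}$ for large $n$. So $\|\wh Z_n\|^2-u_n$ and $\|U_n'\|^2-u_n$ eventually have the same sign. It remains to note that $\PP(\|U'_n\|^2>u)=(1+u/2)\exp(-u/2)$, and that the complementary probability is of order $\min(u^2,1)$.

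(iii) Put $A=\Lambda^{-1}L^{1/2}$. By \eqref{main1}, $Z_k=AU_k+o(1+\|U_k\|)$ a.s. Let $f_\epsilon(u)$ be the supremum of $|f(Au+y)-f(Au)|$ over $\|y\|\leq\epsilon(1+\|u\|)$. By the ergodic theorem,
$$\limsup_{n\to\infty}\Bigl|\frac1n\sum_{k\leq n}f(Z_k)-\E[f(AU_0)]\Bigr|\leq\E[f_\epsilon(U_0)]\as$$
The right-hand side tends to $0$ with $\epsilon$ by dominated convergence.

(iv) Let $P=L^{1/2}\Lambda^{-1}L^{1/2}$ and $P_k=L_k^{1/2}\Lambda^{-1}L_k^{1/2}$. By \eqref{main1}, the differences $Z_k^t\Lambda Z_k-U_k^tP_kU_k$ are a.s.\ summable. Since $P_k\to P$, \eqref{doob} shows that $n^{-1/2}\sum_{k\leq n}\tr((P_k-P)O_k)$ tends to $0$ in $L^2$. Hence
$$\sqrt n\bigl(\mathcal Q_n-\tr(\Lambda^{-1}L)\bigr)=\frac1{\sqrt n}\sum_{k=1}^n\tr(PO_k)-\frac1{\sqrt n}\sum_{k=1}^n\tr\bigl(\Lambda^{-1}(L-L_k)\bigr)+o_\PP(1).$$
By \eqref{AR2}, $\sum_{k=1}^nO_k=2\sum_{k=1}^n\Delta_k+O_0-O_n$, and $\tr(P\Delta_1)$ has variance $\frac34\cdot2\tr(P^2)$. By the central limit theorem for stationary ergodic martingale differences \cite{HH}, the first term tends in law to $\calN(0,6\tr(P^2))$, and $\tr(P^2)=\tr((\Lambda^{-1}L)^2)$. The announced convergence is therefore equivalent to the convergence to $0$ of the second term. By \eqref{trace}, this means $\sum_{k\leq n}\tau_k=o(\sqrt n)$. By monotonicity, it is equivalent to $\tau_n=o(n^{-1/2})$, that is, to $\tau(t)=o((\log t)^{-1/2})$. \qed

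\section{Proof of Theorem \ref{variance}}

Let $\xi(\omega)$ be the vector of the centered monomials of degree one and two in the coordinates of $\omega$. For $k\in\G_l$, the vector $y_k=\wh W_k-W_k$ is $\calF_l$-measurable, and
$$q(\wh W_k)=q(W_k)+q'(y_k)W_k+q(y_k),$$
where $q'$ is the Jacobian matrix of $q$. Expanding in the coordinates of $\xi_k$, we define an $\calF_l$-measurable matrix $H_k$ by
$$H_k\xi_k=\left(\frac{W_k\otimes\Phi_k}{c_k},\ \frac{\bigl(q(W_k)-\E[q(W_k)|\calF_l]+q'(y_k)W_k\bigr)\otimes\psi_k}{c_k^2}\right).$$
We define $H(X_k)$ by the same formula with $y_k=0$. The entries of $H(x)$ are linear combinations of the functions $x^i/(1+x^2)^2$ with $0\leq i\leq4$, so they are bounded and Lipschitz. By \eqref{resid}, $\|H_k-H(X_k)\|\leq K\|\wh\theta_l-\theta\|=\calO(\rho^l)$. Thus $M_n=\sum_{\T_{n-1}}H_k\xi_k$ is admissible, and its matrix $L$ is $L^*$. Let $L_n^*$ be the truncated matrices given by \eqref{defL}.

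With $\Sigma_n^*=\operatorname{diag}(\Sigma_n,Q_n,Q_n,Q_n)$, we have for large $n$
$$\wh\vartheta_n-\vartheta=(\Sigma^*_{n-1})^{-1}(M_n+R_n),\qquad R_n=\Bigl(0,\sum_{k\in\T_{n-1}}\frac{q(y_k)\otimes\psi_k}{c_k^2}\Bigr).$$
The vector $R_n$ is $\calF_{n-1}$-measurable. By \eqref{resid} and Theorem \ref{conseq}(iii),
$$\|R_n\|\leq K\sum_{l<n}2^l\|\wh\theta_l-\theta\|^2=\calO(n)\as$$
Moreover, $\Sigma_{n-1}^*/|\T_{n-1}|=\Lambda^*+\calO(\rho^n)$ a.s. The expansion follows from Proposition \ref{core}, with $A_n$ the starred version of \eqref{An} and $v_n=2^{-n/2}A_nR_n$. Since $\|\xi\|\leq K(1+\|\omega\|^2)$, the integral condition of the theorem implies $\sum\|L^*-L_n^*\|^2<\infty$. In that case $L_n^*$ can be replaced by $L^*$, as in Section 9.

Assume now (H.3). Choose nonzero points $x,x'$ in the support of $T$ with $x^2\neq x'^2$. Their existence shows that $D$ is invertible. We apply Lemma \ref{crit} with $x_1=x_2=x_3=x$ and $x_4=x_5=x_6=x'$. The map $F$ is then an invertible affine function of $(\Psi(w_1,w_2,w_3),\Psi(w_4,w_5,w_6))$, where
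$$\Psi(w_1,w_2,w_3)=\sum_{i=1}^3(w_i,q(w_i))\in\R^5.$$
The differential of $\Psi$ is onto as soon as $w_1,w_2,w_3$ are not collinear. Indeed, a linear form vanishing on its range defines a polynomial of degree at most two on $\R^2$, without constant term, whose gradient vanishes at these three points. This gradient is affine, so the polynomial is zero. Hence $(M_n)$ is smooth.

If we had $u^tL^*u=0$ with $u\neq0$, then by continuity $u^tH(x_i)\xi=0$ a.s.\ for each $i$. This would contradict \eqref{smooth} for $y$ a small multiple of $u$. So $L^*$ is invertible, and Proposition \ref{core} gives the exact statement. If only some blocks are kept, we delete the other rows in all the above and the argument is unchanged. \qed

\section{Proof of Proposition \ref{sharp}}

(i) Here $c_k=2$, $\Lambda=I_4/2$ and $L_n=I_4/4$ for large $n$. Suppose that $\sqrt N(Z_n-U_n)\to0$ in probability, where $N=|\T_{n-1}|$. Denote coordinates by superscripts and let $s_n=\sum_{\T_{n-1}}X_k$. The first coordinate of $2M_n=2\Sigma_{n-1}(\wh\theta_n-\theta)$ is an integer, and for large $n$ it equals
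$$\sqrt NZ_n^{(1)}+N^{-1/2}s_nZ_n^{(2)}.$$
Furthermore, $s_n=1+2M_{n-1}^{(2)}+2M_{n-1}^{(4)}$, so that $N^{-1/2}s_n=r(U_{n-1}^{(2)}+U_{n-1}^{(4)})+o_\PP(1)$. Thus the distance from
$$\sqrt NU_n^{(1)}+r\bigl(U_{n-1}^{(2)}+U_{n-1}^{(4)}\bigr)U_n^{(2)}$$
to the integers tends to $0$ in probability. This is impossible, because the two terms are independent and the first one is asymptotically uniform modulo $1$.

(ii) If $(Z_n)$ were tight, so would be $S_n=2^{-n/2}(M_{n+1}-M_n)$, by Lemma \ref{LLN}. Let $\wt\omega$ be the difference of two independent copies of $\omega$. For $t\in\R^4$,
$$\bigl|\E[\exp(\mathrm i\,t^tS_n)|\calF_n]\bigr|^2\leq\exp\Bigl(-\sum_{k\in\G_n}\E\bigl[1-\cos(2^{-n/2}t^tH(X_k)\wt\omega)\,\big|\,\calF_n\bigr]\Bigr).$$
We have $1-\cos x\geq x^2/4$ for $|x|\leq1$. By \eqref{LLNrate}, for every $s>0$, the upper limit of the right-hand side is a.s.\ at most
$$\exp\bigl(-\tfrac14\E[(t^tH(T)\wt\omega)^2\ind{\|\wt\omega\|\leq s}]\bigr).$$
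Since $\E[H(T)^tH(T)]$ is positive definite and $\E[\|\wt\omega\|^2]=\infty$, some coordinate of $H(T)\wt\omega$ has an infinite second moment. Letting $s\to\infty$, we see that the characteristic function of the same coordinate of $S_n$ tends to $0$ at every nonzero point. This contradicts tightness. \qed

\end{document}
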